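# Limits of Markov Information-Theoretic Path Planning: Period-Doubling Optima and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov-based planners make maximum-entropy sampling of a Gaussian process (GP) field tractable by discarding all but the latest observations. Their known loss bounds grow with the planning horizon, and one might hope that a long enough history stops this growth. This paper shows that it need not, and that no algorithm can tell when it does. We solve the transect sampling task for a family of two-row fields that includes weakly correlated squared exponential and exponential models over whole ranges of length-scale and noise. Throughout the family, one aperiodic path, the period-doubling sequence, is within 0.01 nat of the maximum entropy at every horizon, whereas Markov planners of every order lose entropy linearly in the horizon. Building on this, we prove that no algorithm separates the fields on which the first-order Markov policy has bounded loss from those on which every bounded-memory planner has linear loss. On the positive side, for the usual squared exponential field on two rows, the first-order policy has bounded loss at all length-scales and noise levels.

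**General Terms:** Algorithms, Performance, Theory

**Keywords:** Robotic exploration and mapping, active learning, Gaussian process, non-myopic path planning, undecidability

## 1. Introduction

A robot mapping a GP-based environmental field minimizes its remaining uncertainty by following a path of maximum entropy. The value of each observation depends on all earlier ones, so the state of the planning problem grows with the horizon. Low, Dolan, and Khosla [11] avoid this by conditioning on the latest observation only. They ask how the resulting loss depends on the structure of the field, and bound it when the correlation between adjacent columns is of the order of the inverse horizon. They also propose keeping a longer history. Cao, Low, and Dolan [4] carry this out with planners of order $m$, whose stated loss bound is quadratic in the horizon.

How much history does a given field need, then, for the loss to stop growing? And can that amount be determined from the covariance?

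Related work leaves both questions open. In Kalman filter scheduling, periodic schedules approach the optimal average cost arbitrarily closely [14], but this does not show that one attains it. For a single scalar series with costly observations, optimal schedules are described by mechanical words [6]. For growth rates of matrix products, aperiodic optima occur at specially chosen real parameters [3, 9], and comparing the optimal rate with a threshold is undecidable [2]. Jungers and Blondel [10] asked whether rational matrices always have a periodic optimum, and whether having one is decidable. A binary counterexample to the first question, due to Li, is used in [15]. In statistical mechanics, an aperiodic ground state has been forced with a designed hierarchy of four-body interactions [8]. In path planning the interactions cannot be designed freely, since they all come from one Gaussian entropy.

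The contributions of this paper are:

- proving that, for the field model of [11] on two rows, the first-order Markov policy has bounded loss for all hyperparameters (Section 4.2);
- finding the optimal sampling pattern for a family of two-row fields, and showing that it is aperiodic and independent of the length-scale and noise, so that no length of history suffices (Section 4.3);
- proving that it is undecidable whether the first-order policy suffices or no bounded memory does, even for one robot and arbitrarily weak correlation (Section 4.4).

## 2. Transect Sampling Task

We use the task of [11] with one robot. The transect is a grid with $r$ rows. An adversary places the robot in row $x_0$ of column $0$. The robot then takes one measurement in each of columns $1,\dots,n$, in rows $x_1,\dots,x_n$ of its choice. A path is therefore a word $x=x_{1:n}$ over the set of rows, and $n=|x|$ is the planning horizon.

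## 3. Non-Markovian Path Planning

### 3.1 Notations and Preliminaries

Let $Z_{(i,u)}$ be the measurement, including noise, in column $i\in\mathbb Z$ and row $u$. All our fields are Gaussian and stationary along the transect:
$$\operatorname{cov}[Z_{(i,u)},Z_{(i+d,v)}]=C_{uv}(d).$$
Their covariances decay at least exponentially in $|d|$, and all their finite covariance matrices are $\succeq\epsilon I$ for some $\epsilon>0$.

Write $Z_x$ for the measurements along $x$, and $H(x)\triangleq\mathbb H[Z_x]$ for their entropy. The non-Markovian problem is to maximize $\mathbb H[Z_x\mid Z_{x_0}]$ over paths of length $n$. The *loss* of a path is its shortfall from this maximum.

### 3.2 Entropy Rates

Cutting a path changes its entropy by a bounded amount. All proofs are in Appendix A.

**Lemma 1.** *Let $B$ be the cross-covariance matrix between the two parts of a concatenated path $xy$. Then*
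$$0\le H(x)+H(y)-H(xy)\le \frac{\|B\|_F^2}{2\epsilon^2}\le\Gamma,$$
*where $\Gamma$ depends only on the field.*

By subadditivity and periodic repetition, there is an optimal rate $h^*$ with
$$nh^*\le\max_{|x|=n}H(x)\le nh^*+\Gamma. \tag{1}$$
It is the supremum of the entropy rates of periodic paths.

A stationary random path with law $\mu$ has rate $h(\mu)\triangleq\lim_n \mathbb E_\mu H(x_{1:n})/n$. By Lemma 1 the convergence is uniform in $\mu$. So $h$ is weakly continuous and attains its maximum $h^*$. We identify a periodic path with the law of its uniformly random shift.

## 4. Markov-Based Path Planning

### 4.1 Bounded Memory

The *order-$m$ Markov planner* [4] uses dynamic programming with stage reward $\mathbb H[Z_{x_{i+1}}\mid Z_{x_{i-m+1:i}}]$. Ties are broken by a fixed rule, such as taking the lowest row. For $m=1$ this is the policy $\widetilde\pi$ of [11].

More generally, a planner has *bounded memory* if there is an $N$, independent of the horizon, such that its path has period at most $N$ once at most $N$ columns are removed from each end. Every deterministic finite-state controller has this property.

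**Lemma 2.** *Every order-$m$ Markov planner has bounded memory. If no periodic path has rate $h^*$, then every bounded-memory planner has loss $\Omega(n)$.*

### 4.2 Fields on Which One Observation Suffices

The guarantee of [11] requires weak horizontal correlation and a short horizon. On two rows, neither is needed.

**Theorem 3.** *Let $r=2$, and let the field have the squared exponential covariance of [11]:*
$$C_{uv}(d)=\sigma_s^2\,\xi^{d^2}c^{(u-v)^2}+\sigma_n^2\,\mathbf 1[d=0,\ u=v],\qquad 0<\xi,c<1.$$
*Then the loss of $\widetilde\pi$ is bounded independently of the horizon.*

### 4.3 Fields on Which No History Suffices

The answer changes when the rows have different covariances. Let $\kappa$ be the correlation function of a stationary Gaussian sequence $W$, including noise, with $\kappa(0)=1$. The *paired field* of $\kappa$ has two independent rows with
$$C_{11}(d)=\kappa(d),\qquad C_{00}(d)=\begin{cases}\kappa(2d/3)&\text{if }3\mid d,\\0&\text{otherwise.}\end{cases} \tag{2}$$
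Both rows have the same signal and noise variances. Row 0 has a length-scale $3/2$ times as long, and its covariance is multiplied by the periodic kernel $(1+2\cos(2\pi d/3))/3$.

Let $\sigma_{ij|T}\triangleq\operatorname{cov}[W_i,W_j\mid W_T]$. We say that $\kappa$ has *posterior decay $\theta$* if
$$0<|\sigma_{il|T}|\le\theta^{\,l-j}\,|\sigma_{ij|T}| \tag{3}$$
for every finite $T$ and all $i\le j<l$ outside $T$. Since $\kappa$ is even, the mirror image of (3) then holds too.

Two standard models satisfy this condition. As in [11], let $\rho\triangleq1+\sigma_n^2/\sigma_s^2$.

**Lemma 4.** *The following functions, given for $d\ne0$, have posterior decay $\theta$:*

*(a) $\kappa(d)=\xi^{d^2}/\rho$, with $\theta=2\xi$, if $0<\xi\le1/40$ and $\rho\xi^2\le1/10$;*

*(b) $\kappa(d)=\xi^{|d|}/\rho$, with $\theta=\xi$, for all $0<\xi<1$ and $\rho>1$.*

Case (a) includes every noise-to-signal ratio from 0 to 159.

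For the rest of this subsection, assume (3) with $\theta\le1/20$. For $i,j\notin T$, let $I(i,j\mid T)\triangleq\mathbb I[W_i;W_j\mid W_T]$. The next lemma says that this quantity is nearly determined by the observations lying between $i$ and $j$.

**Lemma 5.** *Let $i<j<l$, and let $T,T'\subseteq\mathbb Z$ agree on the open interval $(i,j)$. Whenever the terms are defined,*

*(a) $0<I(i,j\mid T)\le\theta^{2(j-i)}$;*

*(b) $I(i,j\mid T)\le1.04\,I(i,j\mid T')$;*

*(c) $I(i,l\mid T)\le5\,\theta^{2(l-j)}I(i,j\mid T')$, and likewise in mirror image.*

Let $\operatorname{ord}_2(i)$ be the exponent of 2 in $i$. The *period-doubling path* is
$$x^{\rm pd}_i\triangleq\operatorname{ord}_2(i)\bmod2,\qquad x^{\rm pd}=0100\,0101\,0100\,0100\cdots.$$
We approach it one scale at a time. For $q\ge0$ and $Y\subseteq\mathbb Z$, let
$$x^{q,Y}_i\triangleq\begin{cases}\operatorname{ord}_2(i)\bmod 2&\text{if }2^q\nmid i,\\ \big(q+\mathbf 1_Y(i/2^q)\big)\bmod2&\text{if }2^q\mid i.\end{cases}$$
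This path follows $x^{\rm pd}$ except at multiples of $2^q$, where $Y$ records the remaining choices. Directly from the definition,
$$Y\subseteq2\mathbb Z\ \Longrightarrow\ x^{q,Y}=x^{q+1,Y'},\quad\text{where } Y'=\{a:2a\notin Y\}. \tag{4}$$
For a stationary law $\nu$ of $Y$, let $\Phi_q\nu$ be the law of $x^{q,Y}$ shifted by an independent uniform offset in $\{0,\dots,2^q-1\}$. It is stationary.

**Lemma 6.** *If $\nu$ maximizes $h(\Phi_q\nu)$ among stationary laws, then almost surely every gap between consecutive points of $Y$ is 2 or 4.*

The reason is a tie that recurs at every scale. For a number $J$ depending on $q$, each point of $Y$ gains about $2J$. A gap of 2 or 3 costs about $J$, a gap of 1 costs far more, and longer gaps cost almost nothing. Gaps 2 and 4 therefore both earn about $J/2$ per unit length, and all others earn less. By (4), choosing between these two gaps is the same problem at the next scale. This leads to our first main result.

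**Theorem 7.** *Let $\kappa$ have posterior decay $\theta\le1/20$. On its paired field:*

*(a) the path $x^{\rm pd}$ has loss at most $3\theta^2<0.01$ for every horizon and starting row;*

*(b) no periodic path has rate $h^*$, so every bounded-memory planner, and in particular the Markov planner of every order, has loss $\Omega(n)$.*

Weak correlation, which is the favorable regime in [11], thus does not ensure that any finite history is enough.

### 4.4 Undecidability

One could still hope to test a given covariance for whether the Markov policy suffices. Our second main result excludes every such test. Call a field *rational* if each sequence $C_{uv}(d)$, $d\ge0$, is given by rational initial values and a rational linear recurrence.

**Theorem 8.** *Given an instance of Post's correspondence problem and a rational $\delta>0$, one can compute a rational field, with all correlations between distinct locations at most $\delta$ in absolute value, such that:*

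*(a) if the instance has no solution, then $\widetilde\pi$ has bounded loss;*

*(b) if it has a solution, then every bounded-memory planner has loss $\Omega(n)$.*

Post's problem is undecidable [13]. Hence no algorithm decides whether $\widetilde\pi$ has bounded loss, whether a Markov planner of some order does, or whether some periodic path attains the optimal rate.

## 5. Discussion

Theorems 7 and 8 concern exact optimality of the rate, and good approximations remain available. The proof of Theorem 7 shows that $x^{q,\emptyset}$, which has period $2^q$, falls short of $h^*$ by at most $\theta^{2^{q+2}}$ per column.

The fields in these two theorems are stationary along the transect but not across it. In (2), the length-scale, noise level and shape of $\kappa$ may vary, but the relation between the two rows is fixed. Some such restriction is to be expected, because generic Lipschitz reward functions have periodic optima [5].

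## 6. Conclusion

On two rows, one remembered observation gives bounded loss for every squared exponential field of [11]. Changing the covariance of one row can make every finite history insufficient, and for general rational fields no algorithm separates these two behaviors. We have not determined whether the squared exponential field of [11] itself can require unbounded memory on three or more rows.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

The difference is the mutual information between the two parts, so it is nonnegative. Let $A$ and $D$ be their covariance matrices, and let $S=A-BD^{-1}B^\top$. Both $D$ and $S$ are $\succeq\epsilon I$. The difference equals
$$\tfrac12\log\det(I+S^{-1}BD^{-1}B^\top)\le\tfrac12\operatorname{tr}(S^{-1}BD^{-1}B^\top)\le\frac{\|B\|_F^2}{2\epsilon^2}.$$
At most $d$ pairs of columns at distance $d$ straddle the cut. So $\|B\|_F^2\le\sum_{d\ge1}d\max_{u,v}C_{uv}(d)^2<\infty$. ∎

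### A.2 Proof of Lemma 2

The stage rewards form a max-plus matrix $A$ on the $r^m$ histories, and its graph is strongly connected. The cyclicity theorem for irreducible max-plus matrices [1, Section 3.7] gives integers $p\ge1$ and $s_0$, and a real $a$, such that the max-plus powers satisfy $A^{\otimes(s+p)}=a+A^{\otimes s}$ entrywise for $s\ge s_0$.

The value function with $s$ stages remaining is $A^{\otimes s}\otimes0$. Away from the ends of the transect, the chosen action therefore depends only on the history and on $s\bmod p$. This is an autonomous automaton with $pr^m$ states, so the planner has bounded memory.

For the second claim, only finitely many paths have period at most $N$. Their rates are thus at most $h^*-\eta$ for some $\eta>0$. Lemma 1 and (1) give a loss of at least $\eta n-O(1)$. ∎

### A.3 Proof of Theorem 3

Since $c<1$, policy $\widetilde\pi$ changes row at every stage. By Lemma 1, at bounded cost we may ignore column 0 and take $n$ even. Let $K=(\xi^{(i-j)^2})$ and $S=\operatorname{diag}((-1)^{x_i})$. The covariance along $x$ is
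$$\Big(\sigma_n^2I+\sigma_s^2\tfrac{1+c}2K\Big)+\sigma_s^2\tfrac{1-c}2\,SKS. \tag{5}$$
By Jacobi's triple product,
$$\vartheta(\omega)\triangleq\sum_{d\in\mathbb Z}\xi^{d^2}\cos d\omega=\prod_{a\ge1}(1-\xi^{2a})(1+2\xi^{2a-1}\cos\omega+\xi^{4a-2}),$$
which is positive and increasing in $\cos\omega$.

Replace $K$ by the circulant matrix $\widetilde K=(\sum_{a\in\mathbb Z}\xi^{(i-j+an)^2})$, whose eigenvalues are $\vartheta(2\pi b/n)$ for $0\le b<n$. Both matrices are $\succeq\vartheta(\pi)I$. The entries of $\widetilde K-K$ have absolute sum at most $\sum_d|d|\xi^{d^2}$. So the log-determinant of (5) changes by $O(1)$, uniformly in $n$ and $x$.

Fiedler's inequality [7] states that $\det(P+Q)\le\prod_i(\alpha_i+\beta_{n+1-i})$ for positive semidefinite $P,Q$ with decreasingly ordered eigenvalues $\alpha_i,\beta_i$. Applied to the two summands of (5), it gives a bound that does not depend on $x$.

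When $x$ alternates, $S\widetilde KS$ is circulant with eigenvalue $\vartheta(\omega+\pi)$ at frequency $\omega$. The two summands then commute and have oppositely ordered eigenvalues, so the bound is attained. ∎

### A.4 Proof of Lemma 4

**(a)** Fix a finite $T$ and $i\notin T$, and let $T^+=T\cup\{i\}$. For $j\ne i$, let $j^-$ be the first point of $T^+\setminus\{j\}$ met when moving from $j$ towards $i$. Given $\alpha\in[\frac12,\frac32]^T$, define recursively
$$v_i=1,\qquad m_j=\kappa(j-j^-)\,v_{j^-}\ \ (j\ne i),\qquad v_s=-\alpha_sm_s\ \ (s\in T).$$
Then $|m_{i+1}|\le\xi$, and for $l>i$,
$$|m_{l+1}/m_l|\le\xi^3\ \text{ if }l\notin T,\qquad |m_{l+1}/m_l|\le\tfrac32\xi\ \text{ if }l\in T. \tag{6}$$
The mirrored bounds also hold, so all $|v_s|\le1$. We claim that
$$\sum_{s\in T^+\setminus\{j,j^-\}}\kappa(j-s)|v_s|\le\tfrac12|m_j|\qquad(j\ne i). \tag{7}$$
By symmetry take $j>i$, and split the sum into three ranges.

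- Let $i\le s<j^-$, with $s$ lying $p$ steps of $T^+$ before $j^-$. We have $\kappa(a+b)\le\rho\xi^2\kappa(a)\kappa(b)$ for $a,b\ge1$, and every entry of $\alpha$ is at least $\frac12$. So the term is at most $(2\rho\xi^2)^p|m_j|\le5^{-p}|m_j|$. These terms total at most $|m_j|/4$. In particular $\kappa(j-i)\le|m_j|$, which also holds when $j^-=i$.
- For $s<i$, the term is at most $\xi^{i-s}\kappa(j-i)$. These total at most $|m_j|/39$.
- For $s>j$, (6) gives $|v_s|\le|m_j|$. These also total at most $|m_j|/39$.

This proves (7). Hence the continuous map $\alpha\mapsto\alpha'$, where
$$\alpha'_j=m_j^{-1}\sum_{s\in T^+\setminus\{j\}}\kappa(j-s)v_s,$$
sends the cube to itself and has a fixed point by Brouwer's theorem. At that point $\sum_s\kappa(j-s)v_s=0$ for all $j\in T$. So $\sum_sv_sW_s$ is the residual of $W_i$ given $W_T$, and $\sigma_{ij|T}=\sum_s\kappa(j-s)v_s$.

By (7), $\frac12|m_j|\le|\sigma_{ij|T}|\le\frac32|m_j|$ for $j\notin T^+$, so these covariances are nonzero. For $i<j<l$ outside $T$, (6) gives
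$$|\sigma_{il|T}/\sigma_{ij|T}|\le3\xi^3(\tfrac32\xi)^{l-j-1}\le(2\xi)^{l-j}.$$
For $i=j$, use $|\sigma_{il|T}|\le(\frac32\xi)^{l-i}$ and $\sigma_{ii|T}\ge1-\frac2{39}>\frac34$.

**(b)** Here $W$ is a first-order autoregression $X$ plus white noise. Work on a finite interval containing all the sites involved. Up to a positive factor, the precision matrix of $X$ given $W_T$ is tridiagonal. Its off-diagonal entries are $-\xi$, and its diagonal entries satisfy $a_l\ge1+\xi^2$, or $a_l\ge1$ at the two ends.

Column $i$ of the posterior covariance of $X$, call it $u$, therefore satisfies $u_l=b_lu_{l-1}$ for $l>i$. Here $b_l=\xi/(a_l-\xi b_{l+1})$, with $b=0$ beyond the interval. Downward induction gives $0<b_l\le\xi$. Finally, $\sigma_{il|T}=u_l$ for $l\ne i$ outside $T$, and $\sigma_{ii|T}\ge u_i>0$. ∎

### A.5 Proof of Lemma 5

First let the sets be finite. Put $\zeta=(1-2\sum_{d\ge1}\theta^{2d})^{-1}\le399/397$. Let $\varrho^2=\sigma_{ij|T}^2/(\sigma_{ii|T}\sigma_{jj|T})$. By (3) and its mirror image, $0<\varrho^2\le\theta^{2(j-i)}$. Since $2I(i,j\mid T)=-\log(1-\varrho^2)\in[\varrho^2,\zeta\varrho^2]$, this proves (a).

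Conditioning on one more site $s$ gives
$$\sigma_{ij|T\cup\{s\}}=\sigma_{ij|T}-\sigma_{is|T}\,\sigma_{sj|T}/\sigma_{ss|T}. \tag{8}$$
A site at distance $d$ thus multiplies a posterior variance by a factor in $[1-\theta^{2d},1]$. So all posterior variances of unobserved sites lie in $[\zeta^{-1},1]$.

If $s$ lies outside $[i,j]$, at distance $d$ from it, then (3) and (8) show that $\sigma_{ij|T}$ is multiplied by a factor in $[1-\theta^{2d},1+\theta^{2d}]$. With $\sigma_0=\sigma_{ij|T\cap(i,j)}$, it follows that
$$\zeta^{-1}|\sigma_0|\le|\sigma_{ij|T}|\le\zeta|\sigma_0|,\qquad \zeta^{-2}\sigma_0^2\le2I(i,j\mid T)\le\zeta^5\sigma_0^2.$$
The same bounds hold for $T'$, and $\zeta^7<1.04$. This proves (b).

For (c), apply (3) to $T\setminus\{j\}$, and then apply (8) with $s=j$ if $j\in T$. This gives $|\sigma_{il|T}|\le2\theta^{l-j}\zeta|\sigma_0|$. Hence $I(i,l\mid T)\le4\zeta^7\theta^{2(l-j)}I(i,j\mid T')$.

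For infinite sets, take limits along their intersections with $[-N,N]$. Positivity persists because $\sigma_0\neq0$ is eventually constant. ∎

### A.6 Proof of Lemma 6

**Step 1: The two rows are consecutive scales of one function.** Let $S_q(Y)=\{i:x_i^{q,Y}=1\}$. For finite $Y$, define
$$e(Y)=\lim_N\big(H(x^{q,Y}_{-N:N})-H(x^{q,\emptyset}_{-N:N})\big),$$
$$f_q(Y)=\lim_N\big(\mathbb H[W_{S_q(Y)\cap[-N,N]}]-\mathbb H[W_{S_q(\emptyset)\cap[-N,N]}]\big).$$
Each difference is a finite signed sum of posterior entropies that converge as the window grows. Both limits are translation invariant in $Y$. By Lemma 1,
$$h(\Phi_q\nu)=h(x^{q,\emptyset})+2^{-q}\,\bar e(\nu),\qquad \bar e(\nu)\triangleq\lim_n\tfrac1n\mathbb E_\nu\,e(Y\cap[1,n]). \tag{9}$$

Row 1 contributes $f_q(Y)$ to $e(Y)$. Row 0 splits into three independent classes of columns, $\{2^qa+3i:i\in\mathbb Z\}$ for $a=0,1,2$.

If $2^q\nmid i$, then $\operatorname{ord}_2(2^qa+3i)=\operatorname{ord}_2(i)$. So along class $a$ the path reads $x^{q,Y_a}$, where $Y_a=\{b:a+3b\in Y\}$. By (2), the row 0 measurements in this class have the covariance of $W$ on the set $2(\mathbb Z\setminus S_q(Y_a))$. This set equals $S_{q+1}(Y_a)$. Therefore
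$$e(Y)=f_q(Y)+\sum_{a=0}^2f_{q+1}(Y_a). \tag{10}$$

**Step 2: Interactions.** Adding a point $a$ to $Y$ changes $f_q$ by
$$\partial_q(a\mid Y)=(-1)^q\,\mathbb H[W_{2^qa}\mid W_{S_q(Y)\setminus\{2^qa\}}].$$
This expression also makes sense for infinite $Y$. It is continuous in $Y$ for the product topology, by the variance bound following (8). For either parity of $q$, adding a further point $b$ lowers it by
$$I_q(a,b\mid Y)\triangleq I\big(2^qa,2^qb\mid S_q(Y)\setminus\{2^qa,2^qb\}\big)>0.$$

Let $J=I_q(0,2\mid\emptyset)$. On the interval $(0,2^{q+1})$, the set $S_q(\emptyset)$ agrees with $S_q(Y)$ whenever $1\notin Y$. It also agrees there with $S_{q+1}(Y)$ for every $Y$. Lemma 5 thus gives the following bounds and their translates:

- $I_q(0,1\mid Y)\ge J/(5\theta^2)\ge80J$.
- $I_q(0,2\mid Y)\in[0.96J,1.04J]$ if $1\notin Y$.
- $I_{q+1}(0,1\mid Y)\in[0.96J,1.04J]$.
- $I_q(a,b\mid Y)\le25\,\theta^{2(b-a-2)}J$ if $a\le0$, $b\ge4$ and $1\notin Y$.
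- $I_{q+1}(0,d\mid Y)\le5\,\theta^{2(d-1)}J$ if $d\ge2$.

Suppose a finite set $Y^-$ lies to the left of a finite set $Y^+$, with a gap $g$ between them. By telescoping, the *joining cost* $e(Y^-)+e(Y^+)-e(Y^-\cup Y^+)$ is a sum over pairs $(a,b)\in Y^-\times Y^+$. By (10), each pair contributes one $I_q$ term, and also one $I_{q+1}$ term at distance $(b-a)/3$ when $3\mid b-a$. The conditioning sets come from subsets of $Y^-\cup Y^+$.

Keeping only the closest pair shows that the cost is at least $P(g)$, where
$$P(1)=80J,\qquad P(2)=P(3)=0.96J,\qquad P(g)=0\quad(g\ge4).$$
If $g=4$, at most $d-3$ pairs are at distance $d$. The cost is then at most
$$25J\sum_{d\ge4}(d-3)\theta^{2(d-2)}+5J\sum_{d\ge2}(3d-3)\theta^{2(d-1)}\le0.04J. \tag{11}$$

**Step 3: The gain from one point.** Let $G=e(\{0\})$. By (4), $S_{q+1}(\emptyset)=S_q(2\mathbb Z)$, so $f_{q+1}(\{0\})=-\partial_q(0\mid2\mathbb Z)$. Then (10) gives the exact cancellation on which the proof rests:
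$$G=\partial_q(0\mid\emptyset)-\partial_q(0\mid2\mathbb Z).$$
Add the nonzero even integers $b$ one at a time, in order of increasing $|b|$. This expresses $G$ as a sum of interactions between $0$ and $b$. The terms $b=\pm2$ lie in $[0.96J,1.04J]$. The others total at most $50J\sum_{d\ge1}\theta^{4d}<0.01J$. Hence
$$1.92J\le G\le2.09J.$$

**Step 4: The best rate.** Let $\beta=\sup_\nu\bar e(\nu)$. Take a finite nonempty $Y$ of span $s=\max Y-\min Y$, and repeat it with period $s+4$. By (11),
$$e(Y)\le\beta(s+4)+0.04J. \tag{12}$$
The case $Y=\{0\}$ gives $\beta\ge0.47J$. Conversely, if points are added from left to right, a point following a gap $g$ gains at most $G-P(g)$. So
$$\beta\le\max_g\frac{G-P(g)}g\le0.57J.$$

**Step 5: Removing other gaps.** Call a gap *bad* if it is neither 2 nor 4. Cut a finite $Y$ of span $s$ at its bad gaps, and apply (12) to each piece:
$$e(Y)\le\beta(s+4)+0.04J-\sum_{\text{bad }g}\big(P(g)+\beta(g-4)-0.04J\big).$$
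A summand is at least $78J$ for $g=1$, at least $0.35J$ for $g=3$, and at least $0.43J$ for $g\ge5$.

If bad gaps have positive probability under a stationary $\nu$, their expected number in $[1,n]$ is $\Omega(n)$. Then $\bar e(\nu)<\beta$, so by (9) the law $\nu$ is not a maximizer. ∎

### A.7 Proof of Theorem 7

Let $\mu$ be any stationary law with $h(\mu)=h^*$. We prove by induction on $q$ that $\mu=\Phi_q\nu$ for some stationary $\nu$.

*Base case* ($q=0$). Identify a path with its set of visits to row 1.

*Inductive case.* If $\mu=\Phi_q\nu$, then $\nu$ maximizes $h(\Phi_q\,\cdot)$. By Lemma 6, almost surely all points of $Y$ have the same parity. Assign a parity by a fair coin when $Y$ is empty.

By stationarity the two parities are equally likely, and their conditional laws are unit shifts of each other. Conditionally on even parity, the set $Y'$ in (4) has a stationary law $\nu'$. Hence $\mu=\Phi_{q+1}\nu'$.

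**(b)** An optimal periodic path, of period $p$, would therefore contain the word $x^{\rm pd}_{1:2^q-1}$ for every $q$. This is impossible, since $x^{\rm pd}_p\ne x^{\rm pd}_{2p}$. Lemma 2 gives the linear loss.

**(a)** Condition (3) gives $|\kappa(d)|\le\theta^{|d|}$. By diagonal dominance we may take $\epsilon=17/19$ in Lemma 1. Also $\|B\|_F^2\le\sum_{d\ge1}d(\theta^{2d}+3\theta^{4d})$, so we may take $\Gamma=\theta^2$.

The rows have equal variances, so changing one column of a path changes its entropy by at most $2\Gamma$. Both $x^{\rm pd}$ and every $x^{q,Y}$ agree with $x^{q,\emptyset}$ off the multiples of $2^q$. Letting $q\to\infty$ shows that $x^{\rm pd}$ has rate $h(\mu)=h^*$.

Now let $|y|=n<2^q$. The word $x^{\rm pd}_{1:n}$ recurs in $x^{\rm pd}$ after every multiple of $2^q$. Replacing all these occurrences by $y$ raises the rate by at least
$$2^{-q}\big(H(y)-H(x^{\rm pd}_{1:n})-2\Gamma\big).$$
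No path has rate above $h^*$, so $H(y)\le H(x^{\rm pd}_{1:n})+2\Gamma$. Conditioning on column 0 adds at most $\Gamma$ to the loss. ∎

### A.8 Proof of Theorem 8

**Step 1: Encoding.** An instance consists of finitely many pairs $(g_a,g_a')$ of nonempty strings over the digits 1 and 2. A solution is a nonempty word $w=w_1\cdots w_t$ with $g_{w_1}\cdots g_{w_t}=g'_{w_1}\cdots g'_{w_t}$.

Following Paterson [12], read the strings as decimal numbers and define
$$B_az=\big(10^{|g_a|}z_1+g_az_3,\ \ 10^{|g'_a|}z_2+g'_az_3,\ \ z_3\big).$$
Let $Q(z)=z_3^2-2(z_1-z_2)^2$ and $Q_w=Q(B_{w_t}\cdots B_{w_1}(0,0,1)^\top)$. Then $Q_w=1$ if $w$ is a solution, and $Q_w\le-1$ otherwise.

Fix an integer $M>\max(4,\,2\max_a\|B_a\|^2)$. Let $\lambda\le1/20$ be a small positive rational with $\lambda^2M\le1$. The rational forms
$$Q_a^+(z)=M|z|^2-(1+\lambda^2M)|B_az|^2,\qquad Q^+(z)=M|z|^2+Q(z)$$
are positive definite. By completing squares and Lagrange's four-square theorem, each is a computable sum of 12 squares of rational linear forms. The coefficient vectors of these linear forms have squared norm at most $M+1$.

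**Step 2: The field.** Let $(N_i)$ be standard white noise. An *instruction row* $u$ has measurements
$$Z_{(i,u)}=N_i-\sum_{d=1}^{17}b_u(d)N_{i-d}.$$
We regard it as computing the *value* $v_i=\sum_db_u(d)v_{i-d}$. Rows are grouped into disjoint modules, each to be visited in order. Below, $z$ denotes the three values just before the module.

- *Start:* three instruction rows with $b_u=0$. The third has additional independent white noise of variance $\lambda^2$. Their values are declared to be $0,0,\lambda$.
- *Letter $a$:* twelve rows computing $\lambda$ times the linear forms of $Q_a^+(z)$, then three rows computing $\lambda B_az$.
- *End:* twelve rows computing $\lambda$ times the linear forms of $Q^+(z)$, then an independent white row of variance $1/D$, where $D=1+\lambda^2+\lambda^4M\le3$.
- *Probe:* one column, in either row of an independent paired field with $\kappa(d)=\lambda^{|d|}/2$ for $d\ne0$.

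There is also an *idle* row $N_i'+\lambda MN'_{i-2}$, driven by independent standard white noise. Its variance $1+\lambda^2M^2$ is strictly the largest among all rows.

A *block* consists of a start, the letters of a nonempty word $w$, an end and a probe. Its length is $15|w|+17$. A *program path* is a contiguous part of a concatenation of blocks. A move is *legal* if it occurs in a program path or leads into the idle row.

The number $r$ of rows does not depend on $\lambda$. Let $\gamma=\min(\delta/2,\,1/(10r))$, and modify the covariances in two ways:

- Set covariances between distinct rows in the same column to zero. A single robot never uses these.
- Set $C_{uv}(1)=C_{vu}(-1)=\gamma$ for every illegal move $u\to v$.

The covariances along legal paths are unchanged. Below, each $O(\cdot)$ hides a constant computable from $r$ and $M$, so a sufficiently small $\lambda$ can be computed.

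All variances are $1+O(\lambda^2)$. The absolute covariances of any location with all others sum to at most $\frac15+O(\lambda)$. For small $\lambda$, this is therefore a valid rational field with $\epsilon=\frac12$ and correlations at most $\delta$.

Write $E(x)=H(x)-\frac{|x|}2\log2\pi e$. All rates below refer to $E$.

**Step 3: The entropy of a block.** The instruction measurements in a block equal $(I-\mathsf B)N+\lambda\eta\,\mathbf e_3$, where $\mathsf B$ is strictly lower triangular and $\eta$ is an independent standard normal. Multiplying by $(I-\mathsf B)^{-1}$ turns them into $N+\eta v$, where $v$ is the vector of values. Their covariance determinant is therefore $1+|v|^2$.

After a start or letter module, consider the sum of all squared values so far plus $\lambda^2M|z|^2$, where $z$ now holds the last three values. This quantity equals $D-1$ after the start. By the choice of $Q_a^+$, each letter preserves it.

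The end module brings the determinant to $D+\lambda^{2|w|+4}Q_w$, and its white row divides this by $D$. Apart from its probe, the block thus contributes
$$R(w)=\tfrac12\log\big(1+\lambda^{2|w|+4}Q_w/D\big)$$
to $E$. Distinct blocks are independent except through their probes. The probes have unit variances, so together they contribute at most 0.

The preserved quantity also shows that an endless run of letters has rate 0. The idle row is an invertible moving average with unit innovations, so it too has rate 0. By Lemma 1, every idle stretch has $0\le E\le O(\lambda^2)$.

**Step 4: Illegal moves do not pay.** Let $\beta$ be the supremum of the rates of legal periodic paths. Then $0\le\beta\le O(\lambda^2)$. Define the *surplus* of a periodic path as its period multiplied by the difference between its rate and $\beta$.

Suppose a periodic path makes $p\ge1$ illegal moves per period. The two measurements in such a move have mutual information at least $\gamma^2/4$. So its $E$ per period is at most the sum of $E$ over the pieces between these moves, minus $p\gamma^2/4$.

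Each piece is a program path, possibly followed by an idle stretch. Delete the idle stretches, and join what remains cyclically using connecting program paths of at most $r$ columns. This is possible because the non-idle rows are strongly connected by legal moves.

Every cut in a program path costs $O(\lambda^2)$ by Lemma 1. The surplus therefore increases by at least $p(\gamma^2/4-O(\lambda^2))$, which is positive for small $\lambda$. The new path is legal and has surplus at most 0, so the original had rate below $\beta$.

Hence $\beta$ is the optimal rate, and every optimal periodic path is legal. A legal periodic path is idle throughout, consists only of letters, or is a cyclic sequence of blocks.

**Step 5: No solution.** Every $R(w)$ is negative, so $\beta=0$. The idle row has the largest variance and is uncorrelated with every location in the preceding column. Policy $\widetilde\pi$ therefore enters it at once and stays there. This path has rate 0, so its loss is bounded by (1) and Lemma 1. This proves (a).

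**Step 6: A solution exists.** Let the shortest solutions have length $t$. Their blocks have a common length $L=15t+17$ and a common reward $R_*\ge\lambda^{2t+4}/12$. Longer solutions have reward at most $R_*/2$, and all other words have negative reward. Hence $\beta\le R_*/L$.

Probes at distance $d$ have correlation at most $\lambda^{2d/3}$. By Lemma 1, the mutual information between the probes on the two sides of a gap of length $L$ is at most
$$2\sum_{d\ge L}d\lambda^{4d/3}\le\lambda^L<R_*/L. \tag{13}$$
Repeating a shortest solution therefore has positive rate. So an optimal periodic path must consist of blocks.

In such a path, replace every block that is not a shortest solution by one that is, keeping its probe. If the old block has word $w$ and length $L'$, the non-probe part of the surplus increases by
$$R_*-R(w)-\beta(L-L')\ge R_*/L.$$

Now cut the sequence of probes just before the probe of each replaced block. The resulting groups are the same before and after the replacement. The old probe entropy is at most the sum of the group entropies. The new one is at least that sum minus $\lambda^L$ per replacement. By (13), the surplus strictly increases if any block was replaced. An optimal periodic path thus uses shortest solutions only.

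Its probes are then spaced exactly $L$ columns apart. Since $3\nmid L$, they sample the paired field of $\kappa(d)=\lambda^{L|d|}/2$. By Lemma 4(b) and Theorem 7, their periodic choice of rows can be strictly improved, which contradicts optimality.

Hence no periodic path is optimal, and Lemma 2 proves (b). ∎
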